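\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Post}{\mathrm{Post}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\K}{\mathcal{K}}

\begin{document}
\title[Superconvergence of Symbolic Time-Optimal Control]{Superconvergence of Symbolic Time-Optimal Control on Generic Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Symbolic methods for time-optimal control return a controller together with upper and lower bounds on the optimal time. The controller has been observed to perform much better than the bounds suggest. We study its accuracy for the standard abstraction on a randomly placed cubic grid of mesh $\eta$ in $\R^n$. The plant is smooth and has no state constraints, the inputs are finely quantized, and the optimal trajectory enters the target transversally at a smooth point. The accuracy depends on the number $m\ge1$ of directions in which the successor state can be moved at no first-order cost. For a fixed sampling period, assume that the optimal input sequence is unique and nondegenerate and that $m$ is constant along it. Then both bounds err by at least order $\eta$, while the loss of every optimal symbolic controller has exact order $\eta^{2n/(2n-m)}$ in probability. For a vanishing period $\tau$, a tight growth bound and an optimal input of bounded variation, the expected loss is $O(\tau^2+(\eta/\tau)^{2n/(2n-m)})$. With $\tau=\sqrt\eta$ this is of higher order than the expected gap between the bounds, which is at least of order $\sqrt\eta$. If hold times may be adjusted, the last result applies with $m\geq 1$ to every such optimal input, including bang-bang ones. The exponent comes from the geometry of numbers.
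\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

In symbolic control a plant is replaced by a model whose states are the cells of a grid. A game solved on the model yields a controller that is correct for the plant. Mazo and Tabuada~\cite{MT} showed that the same construction brackets the minimum time to reach a target. Resolving the nondeterminism of the model against the controller gives an upper bound, and resolving it in favor of the controller gives a lower bound.

Their experiments contain an observation that the theory does not explain. From one initial state of a double integrator the bounds are $9$ and $29$ seconds. The symbolic controller takes $14$ seconds, and the continuous-time reference controller takes $12.83$. The size of a grid is exponential in the dimension, so it matters which of these errors must be made small. We ask how accurate the controller itself is, and whether its error is of higher order than that of the bounds.

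The natural guess is a quadratic law, since a smooth perturbation of size $\eta$ moves a nondegenerate minimizer by $O(\eta)$ and costs $O(\eta^2)$. Rounding to a grid of mesh $\eta$ is not a smooth perturbation, however. It has amplitude $\eta$ and oscillates on the scale $\eta$, and the synthesis algorithm gives up true performance in order to land well on the grid. We show that the truth lies between first and second order. Suppose that the successor state in $\R^n$ can be moved in $m$ independent directions at no first-order cost. The relevant exponent is
\begin{equation}
\label{eq:alpha}
\alpha=\frac{2n}{2n-m}.
\end{equation}
Informally, the inputs that lose at most $e$ sweep an $m$-dimensional patch of radius $\sqrt e$. The patch typically passes within distance $e$ of a favorable grid position once $e^{m/2}e^{n-m}\approx\eta^n$, that is, once $e\approx\eta^\alpha$.

We prove two results. Both concern smooth plants without state constraints, finely quantized inputs, $m\ge1$, and optimal trajectories that enter the target transversally at a smooth point.

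\begin{itemize}
\item For a fixed sampling period we find the exact order of the loss (Theorem~\ref{thm:fixed}). Let the optimal input sequence be unique and nondegenerate, with $m$ constant along it, and let the grid be random. With high probability both bounds are wrong by at least a multiple of $\eta$, while every optimal symbolic controller loses between two multiples of $\eta^\alpha$. This holds for any valid constant growth bound, however conservative, and for any rule of breaking ties. In particular the quadratic law is false when $m<n$.

\item For a vanishing period $\tau$ and a tight growth bound we drop uniqueness and nondegeneracy (Theorem~\ref{thm:small}). If an optimal input has bounded variation, the expected loss on a randomly rotated grid is $O(\tau^2+(\eta/\tau)^\alpha)$. The same estimate holds for the guaranteed upper bound, while the lower bound errs by at least order $\eta/\tau$, up to terms of that size. With $\tau=\sqrt\eta$ the familiar rate $\eta^{1/2}$ improves to $\eta^{n/(2n-m)}$. Letting hold times vary raises $m$ by one, so that bang-bang trajectories are covered too.
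\end{itemize}

Bounds on the closed-loop cost of symbolic controllers were developed in~\cite{MT,Girard,GJ}. Reissig and Rungger~\cite{RR} proved in great generality that the upper bound, and hence the closed-loop cost, converges to the optimum. Asymptotic optimality for abstractions of stochastic systems is studied in~\cite{GL}. The standard error analysis of set-valued schemes treats rounding as a disturbance of size $\eta$ at every step, which produces the term $\eta/\tau$; see~\cite{CQS}. We know of no earlier result that gives the order of the closed-loop loss of a symbolic controller.

Several ingredients have precedents. A quadratic law for smooth, strongly concave dynamic programs is due to Santos~\cite{Santos}. Second-order accuracy of sampled inputs is studied by Veliov~\cite{Veliov}. Bornd\"orfer, Danecker and Weiser~\cite{BDW} obtained quadratic error bounds for shortest paths in graphs approximating Zermelo's problem. Their edges join exact points, so there is no nondeterminism, but their bounds are the closest relative of our case $m=n$. For $m=n-1$ the exponent $2n/(n+1)$ is the one with which the convex hull of the lattice points in a large ball approximates the ball~\cite{BL}. Apart from the maximum principle, the only substantial result we quote is the flatness theorem~\cite{Khinchin,KL}.

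Section~\ref{sec:prelim} defines the symbolic models and their controllers. Section~\ref{sec:align} shows how an input can be aligned with the grid. Section~\ref{sec:main} contains the two theorems. Section~\ref{sec:examples} gives examples, including one showing that the second theorem needs a generic grid, and Section~\ref{sec:discussion} discusses what remains open.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm and assume $n\ge2$. Given a rotation $O\in SO(n)$, the coordinates of $x$ in the rotated frame are $x^{(i)}=(O^Tx)_i$. We put $|x|_\infty=\max_i|x^{(i)}|$ and $|x|_1=\sum_i|x^{(i)}|$. A \emph{sign vector} of $p$ is a $\sigma\in\{-1,1\}^n$ with $\sigma_ip^{(i)}\ge0$ for all $i$. The letter $C$ denotes positive constants that may change from line to line and never depend on the grid.

\subsection{Systems}

We consider the control system
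\[
\dot x=f(x,u),\qquad x\in\R^n,\quad u\in U\subset\R^q,
\]
where $U$ is compact and $f$ is smooth on $\R^n\times\R^q$ and $L$-Lipschitz in $x$ for $u\in U$. The target $W\subset\R^n$ is closed. The cost of a trajectory is $\int\ell(u)\,dt$ up to its first entry into $W$, where $\ell$ is smooth and $\ell\ge\ell_0>0$ on $U$. Time-optimal control is the case $\ell\equiv1$. The optimal cost from $x$ is $V(x)$.

A point of $\partial W$ is \emph{smooth} if near it $W=\{w\le0\}$ for a smooth function $w$ with $\nabla w\neq0$. A trajectory enters $W$ \emph{transversally} at such a point if its velocity on arrival satisfies $\nabla w\cdot\dot x<0$.

Let $\xi(t,x,u)$ be the flow under the constant input $u$. For a sampling period $\tau>0$ put
\[
F(x,u)=\xi(\tau,x,u),\qquad G(x,u)=\ell(u)\min\{t\in[0,\tau]:\xi(t,x,u)\in W\},
\]
with $\min\emptyset=\infty$. The function $G$ is lower semicontinuous. A \emph{word} $\mathbf u=(u_0,\dots,u_N)$ of inputs generates the states $x_{k+1}=F(x_k,u_k)$ and has cost
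\[
J(x_0,\mathbf u)=\tau\sum_{k<N}\ell(u_k)+G(x_N,u_N).
\]
The optimal cost of the sampled system is $V_\tau(x_0)=\inf_{\mathbf u}J(x_0,\mathbf u)$.

\subsection{Symbolic models and their controllers}

A \emph{grid} is a set $\gamma+\eta O\Z^n$, with mesh $\eta>0$, orientation $O\in SO(n)$ and offset $\gamma\in\R^n$. We identify a grid point $c$ with its cell $[c]=\{x:|x-c|_\infty\le\eta/2\}$. A fixed quantizer assigns to each $x$ a cell $c(x)$ containing it. Throughout,
\[
\delta=\eta/\tau .
\]
A \emph{growth bound} is a number $\kappa\ge1$ with $|F(x,u)-F(y,u)|_\infty\le\kappa|x-y|_\infty$ for all $x,y$, all $u\in U$ and all orientations. One may take $\kappa=e^{\sqrt nL\tau}$.

\begin{definition}[Symbolic model]
The states of the symbolic model are the cells, and the $u$-successors of $c$ are
\[
\Post_u(c)=\{c':|c'-F(c,u)|_\infty\le(1+\kappa)\eta/2\}.
\]
Its inputs form a finite set $U_\mu\subseteq U$ that comes within distance $\mu$ of every point of $U$.
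\end{definition}

This is the usual growth-bound construction~\cite{ZPMT,RWR}. If $x\in[c]$ then $c(F(x,u))\in\Post_u(c)$.

The bounds are the values of two games. At a cell $c$ the controller chooses an input $u$ and either \emph{stops} or \emph{continues}. In the upper game $u\in U_\mu$ and stopping costs $\sup_{[c]}G(\cdot,u)$. Continuing costs $\tau\ell(u)$, after which an adversary picks a successor. A play that never stops has infinite cost. The value satisfies
\begin{equation}
\label{eq:bellman}
V^+(c)=\min_{u\in U_\mu}\min\Big\{\sup_{[c]}G(\cdot,u),\ \tau\ell(u)+\max_{c'\in\Post_u(c)}V^+(c')\Big\}.
\end{equation}
In the lower game all inputs of $U$ are allowed, stopping costs $\inf_{[c]}G(\cdot,u)$, and the controller picks the successor. Its value is $V^-(c)$. Plays of bounded cost from a given cell have bounded length and visit a finite set of cells.

\begin{definition}[Symbolic controller]
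A move attaining the minimum in~\eqref{eq:bellman} is \emph{optimal}. A \emph{symbolic controller} $\K$ applies, at each sampling instant, the input of some optimal move at the current cell $c(x)$. The cost of the resulting trajectory from $x$ is $J_\K(x)$.
\end{definition}

Induction on the length of plays gives
\begin{equation}
\label{eq:sandwich}
V^-(c(x))\le V_\tau(x)\le J_\K(x)\le V^+(c(x)),\qquad V(x)\le V_\tau(x).
\end{equation}

\begin{remark}
\label{rem:integer}
Let $\ell\equiv1$. Suppose that stopping is free, but is allowed only in cells contained in $W$ (upper game) or meeting $W$ (lower game). The values $V_\circ^\pm$ are then $\tau$ times the integer bounds of~\cite{MT} for this model. The functions $V^\pm$ differ only in that they resolve the entry time within the last period.
\end{remark}

A \emph{random grid of scale $h$} has $\eta$ uniform on $[h,2h]$, $O$ distributed by Haar measure, and $O^T\gamma/\eta$ uniform on $[0,1]^n$, all three independent.

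\section{Rounding and grid alignment}
\label{sec:align}

\subsection{The cost of rounding}

Fix a cell $c$, an input $u$ and $\sigma\in\{-1,1\}^n$. The point
\begin{equation}
\label{eq:corner}
y=F(c,u)+\tfrac{1+\kappa}{2}\,\eta O\sigma
\end{equation}
is a corner of the box that defines $\Post_u(c)$. Let $s_i\in(0,1]$ be the least positive number such that $y^{(i)}+\sigma_i\eta s_i$ is the $i$-th coordinate of a grid point. We call $s=s(c,u,\sigma)$ the \emph{misalignment}.

\begin{lemma}
\label{lem:round}
There is a successor $\hat c\in\Post_u(c)$, called $\sigma$-extreme, such that for every $p$ with sign vector $\sigma$,
\[
\max_{c'\in\Post_u(c)}p\cdot(c'-F(c,u))=p\cdot(\hat c-F(c,u))=\eta\Big(\tfrac{\kappa-1}2|p|_1+\sum_i|p^{(i)}|s_i\Big).
\]
The cell $\hat c-\eta O\sigma$ is also a successor.
\end{lemma}

\begin{proof}
The set $\Post_u(c)$ is a product over the coordinates. Its last $i$-th coordinate in the direction $\sigma_i$ is $y^{(i)}+\sigma_i\eta(s_i-1)$. This defines $\hat c$ and gives $\sigma_i(\hat c-F(c,u))^{(i)}=\eta(\frac{\kappa-1}2+s_i)$. The last claim holds because $\frac{\kappa-1}2+s_i-1\ge-\frac{1+\kappa}2$.
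\end{proof}

Below $p$ will be a costate. The first term in the lemma is then a bias that does not depend on the input. The second term oscillates, and the controller can reduce it.

\subsection{Two facts about lattices}

We use the flatness theorem~\cite{Khinchin,KL}: there is a constant $c_n$ such that, for every convex body $K\subset\R^n$ disjoint from $\Z^n$, some $z\in\Z^n\setminus\{0\}$ satisfies $\max_{x\in K}z\cdot x-\min_{x\in K}z\cdot x\le c_n$.

Let $E\subseteq\R^n$ be a subspace of dimension $m\ge1$, and let $0<\vartheta\le1$. For $\omega>0$ define
\begin{align*}
K_\omega&=\{y+y':y\in E,\ |y|\le\vartheta\sqrt{\omega/\delta},\ |y'|\le\omega\},\\
\Omega(E)&=\min\big\{1,\ \inf\{\omega>0:K_\omega+O\Z^n=\R^n\}\big\}.
\end{align*}

\begin{lemma}
\label{lem:cover}
If $O$ is Haar distributed, then $\E\,\Omega(E)\le C\delta^{\alpha-1}$. If $m=n$, then $\Omega(E)\le C\delta$ for every $O$. The constant depends only on $n$ and $\vartheta$.
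\end{lemma}

\begin{proof}
If $\Omega(E)>\omega$, some translate of $K_\omega$ misses $O\Z^n$. By the flatness theorem some $z\in\Z^n\setminus\{0\}$ satisfies
\[
\vartheta\sqrt{\omega/\delta}\,|P_EOz|+\omega|z|\le c_n,
\]
where $P_E$ is the orthogonal projection on $E$. For $m=n$ this forces $\omega\le c_n^2\delta/\vartheta^2$. For $m<n$, a uniformly distributed unit vector has a projection on $E$ of length at most $t$ with probability at most $Ct^m$. Therefore
\[
\Pr(\Omega(E)>\omega)\le C\sum_{0<|z|\le c_n/\omega}\frac{(\delta/\omega)^{m/2}}{|z|^m}\le C\Big(\frac\delta\omega\Big)^{m/2}\omega^{m-n}=C\Big(\frac{\delta^{\alpha-1}}{\omega}\Big)^{n-m/2}.
\]
Since $n-m/2\ge3/2$, integration in $\omega$ proves the claim.
\end{proof}

\begin{lemma}
\label{lem:count}
Let $\eta$ and $O$ be those of a random grid of scale $h$. Let $z_0\in\R^n$ and $r\ge h$, and let $Y\subseteq\{y:r/2\le|y|\le2r\}$ be measurable. Then $\eta O(\Z^n+z_0)$ meets $Y$ with probability at most $Ch^{-n}\vol(Y)$, where $C$ depends only on $n$.
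\end{lemma}

\begin{proof}
Only points $z\in\Z^n+z_0$ with $r/(4h)\le|z|\le2r/h$ can contribute. There are at most $C(r/h)^n$ of them, and for each the density of $\eta Oz$ is at most $Cr^{-n}$.
\end{proof}

\subsection{Aligned inputs}

The next lemma reduces the misalignment to $O(\omega)$ by a change of input of size $O(\sqrt{\delta\omega})$.

\begin{lemma}
\label{lem:align}
Let $C_0\ge1$ and $\bar x\in\R^n$, and let $\psi$ be a $C^2$ map from the ball of radius $1/C_0$ in $\R^m$ into $U$. Put $g(x,v)=F(x,\psi(v))/\tau$. Assume that, for $|x-\bar x|\le1/C_0$, the map $F(x,\cdot)/\tau$ is $C_0$-Lipschitz on $U$, and $\partial_v^2g$ and $\partial_x\partial_vg$ are bounded by $C_0$. Assume that the $m$ singular values of $\partial_vg(\bar x,0)$ are at least $1/C_0$, and let $E$ be its range.

There is $C_1=C_1(C_0,n)$ with the following property. For every $A\ge1$ there are $\vartheta,\delta_0\in(0,1]$, depending only on $A,C_0,n$, such that whenever
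\[
\delta\le\delta_0,\qquad\omega>\Omega(E),\qquad\mu\le\delta\omega/C_1,\qquad|c-\bar x|\le A\sqrt{\delta\omega},
\]
one can find for each $\sigma$ a vector $v$ and an input $u\in U_\mu$ with
\[
|v|\le C_0\sqrt{\delta\omega},\qquad|u-\psi(v)|\le\mu,\qquad s_i(c,u,\sigma)\le4\omega\quad\text{for all }i.
\]
\end{lemma}

\begin{proof}
If $\omega\ge1/4$, take $v=0$. Otherwise $K_\omega+O\Z^n=\R^n$. Let $y_0$ be the point~\eqref{eq:corner} for the input $\psi(0)$. There are a grid point $c^\circ$ and a vector $b\in E$ with $|b|\le\vartheta\sqrt{\omega/\delta}$ such that
\[
|y_0+\eta b+2\omega\eta O\sigma-c^\circ|\le\omega\eta .
\]
Solve $\partial_vg(\bar x,0)v=\delta b$. Then $|v|\le C_0\vartheta\sqrt{\delta\omega}$. For small $\delta_0$, both $v$ and $c$ lie in the region covered by the hypotheses. Choose $u\in U_\mu$ within $\mu$ of $\psi(v)$. Taylor's formula and $\tau\delta=\eta$ give
\[
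|F(c,u)-F(c,\psi(0))-\eta b|\le C\tau\big(|v|^2+|v||c-\bar x|+\mu\big)\le C\big(\vartheta^2+\vartheta A+C_1^{-1}\big)\omega\eta,
\]
where $C$ depends only on $C_0$ and $n$. Choose $C_1$ and $\vartheta$ so that the right side is less than $\omega\eta$. The point~\eqref{eq:corner} for $u$ then satisfies $|y+2\omega\eta O\sigma-c^\circ|<2\omega\eta$. Hence $0<\sigma_i(c^\circ-y)^{(i)}<4\omega\eta$ for all $i$.
\end{proof}

We call such an input \emph{aligned}. Aligned inputs appear only in the proofs. The synthesis algorithm remains~\eqref{eq:bellman}.

\section{Accuracy of the closed loop}
\label{sec:main}

\subsection{Fixed sampling period}

In this subsection $\tau$ and $\kappa$ are fixed.

\begin{definition}[Regular state]
\label{def:regular}
A state $x_0$ is \emph{regular} if $V_\tau(x_0)$ is attained by exactly one word $\mathbf u^*=(u_0^*,\dots,u_N^*)$, with $N\ge1$ and states $x_k^*$, and the following hold.
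\begin{enumerate}
\item The trajectory first meets $W$ strictly between the times $N\tau$ and $(N+1)\tau$, transversally and at a smooth point.
\item There are $a>0$ and smooth submanifolds without boundary $M_k\subseteq U$, with $u_k^*\in M_k$, such that for all $\mathbf u\in U^{N+1}$ near $\mathbf u^*$,
\[
J(x_0,\mathbf u)-V_\tau(x_0)\ge a\sum_{k=0}^Nd_k(u_k),\qquad d_k(u)=|u-u_k^*|^2+\dist(u,M_k).
\]
\end{enumerate}
For $k<N$ let $m_k$ be the rank of $\partial_uF(x_k^*,u_k^*)$ on the tangent space of $M_k$ at $u_k^*$. The \emph{index} of $x_0$ is $m=\min_{k<N}m_k$.
\end{definition}

Condition (2) is the usual second-order condition with strict complementarity. The manifold $M_k$ is the face of $U$ on which $u^*_k$ lies. When $U$ is a ball and the optimal inputs saturate, it is the bounding sphere.

\begin{theorem}
\label{thm:fixed}
Let $x_0$ be regular with index $m\ge1$, and let $\alpha$ be given by~\eqref{eq:alpha}. For every $\varepsilon>0$ there are $C,h_0>0$ such that the following holds for $h\le h_0$ and $\mu\le h^\alpha$. On an event of probability at least $1-\varepsilon$ for the random grid of scale $h$, with $c_0=c(x_0)$ and for all symbolic controllers $\K$:
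\begin{enumerate}
\item[(a)] $J_\K(x_0)-V_\tau(x_0)\le Ch^\alpha$;
\item[(b)] $h/C\le V^+(c_0)-V_\tau(x_0)\le Ch$ and $V_\tau(x_0)-V^-(c_0)\ge h/C$;
\item[(c)] if $m_0=m$, then $J_\K(x_0)-V_\tau(x_0)\ge h^\alpha/C$.
\end{enumerate}
\end{theorem}

\begin{proof}
We determine $V^+$ near the optimal states up to an error $O(h^\alpha)$, and then read off which moves can be optimal.

\emph{Step 1: an expansion.} By condition (1) and the implicit function theorem, $G$ is smooth near $(x_N^*,u_N^*)$. Define
\[
p_N=\nabla_xG(x_N^*,u_N^*),\qquad p_k=\partial_xF(x_k^*,u_k^*)^Tp_{k+1}.
\]
These vectors are nonzero. Let $\sigma_k$ be a sign vector of $p_k$, and let $V_k$ be the cost of $(u_k^*,\dots,u_N^*)$ from $x_k^*$.

Fix $0\le k\le N$. Consider the perturbed states $y_k=x_k^*+z$ and $y_{j+1}=F(y_j,u_j)+\rho_{j+1}$, with cost
\[
\Phi_k(z,\mathbf u,\rho)=\tau\sum_{j=k}^{N-1}\ell(u_j)+G(y_N+\rho_*,u_N).
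\]
This function is smooth near $(0,\mathbf u^*,0)$. At that point its gradients in $z$, $\rho_j$ and $\rho_*$ are $p_k$, $p_j$ and $p_N$.

Put $D=\sum_{j\ge k}d_j(u_j)$. For inputs in $U$ near $\mathbf u^*$ we have
\[
aD\le\Phi_k(0,\mathbf u,0)-V_k\le CD.
\]
The first inequality is condition (2) with the first $k$ inputs frozen. The second holds because $\Phi_k(0,\cdot,0)$ is smooth and its restriction to $\prod_j M_j$ has a local minimum at $\mathbf u^*$. The remaining Taylor terms are $O\big((|z|+|\rho|)(|z|+|\rho|+\sqrt D)\big)$. Hence, for $|\rho|=O(\eta)$,
\begin{equation}
\label{eq:taylor}
\begin{split}
\tfrac a2D-C(|z|^2+\eta^2)&\le\Phi_k-V_k-p_k\cdot z-\sum_{j=k+1}^Np_j\cdot\rho_j-p_N\cdot\rho_*\\
&\le C(D+|z|^2+\eta^2).
\end{split}
\end{equation}
Define
\[
\beta_k=\tfrac{\kappa-1}2\sum_{j=k+1}^N|p_j|_1+\tfrac12|p_N|_1,\qquad\Lambda_k(c)=V_k+p_k\cdot(c-x_k^*)+\eta\beta_k .
\]

\emph{Step 2: an upper estimate.} For each $k<N$, restrict a chart of $M_k$ centered at $u_k^*$ to $m$ directions on which the differential of $F(x_k^*,\cdot)$ is injective. This gives a map $\psi_k$ and a subspace $E_k$ as in Lemma~\ref{lem:align}. Put
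\[
\omega=K\delta^{\alpha-1},\qquad e=\delta\omega=K\delta^\alpha .
\]
Here $K\ge1$ is large enough that $\mu\le e/C_1$. Note that $\eta^2\le Ce$. Call the grid \emph{good} if $\Omega(E_k)<\omega$ for all $k<N$.

We shall fix a number $A\ge1$, then $\vartheta$, then $K$, and finally $h_0$. Until $A$ is fixed, the constants $C$ depend on none of these.

Let the grid be good, and let $c=x_k^*+z$ be a cell with $|z|\le A\sqrt e$. At the steps $j=k,\dots,N-1$ play the input aligned for $\sigma_{j+1}$. At step $N$ stop, with an input within $\mu$ of $u_N^*$. These inputs satisfy $d_j(u_j)\le Ce$. So, whatever the adversary does, the cells visited stay within $CA\sqrt e$ of the states $x_j^*$. Thus Lemma~\ref{lem:align} applies at each step in turn, with $CA$ in place of $A$, and this determines $\vartheta$ from $A$.

By Lemma~\ref{lem:round}, the rounding errors $\rho_j$ of the play satisfy
\[
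p_j\cdot\rho_j\le\eta\big(\tfrac{\kappa-1}2+4\omega\big)|p_j|_1 .
\]
Every point $y_N+\rho_*$ of the last cell has $p_N\cdot\rho_*\le\eta|p_N|_1/2$. Since $\eta\omega=\tau e$, \eqref{eq:taylor} gives
\begin{equation}
\label{eq:upper}
V^+(c)\le\Lambda_k(c)+C(e+|z|^2).
\end{equation}

\emph{Step 3: the optimal moves.} With $c$ as in Step 2, take any optimal move at $c$, with input $u_k$, and keep playing optimal moves. Let the adversary choose the $\sigma_{j+1}$-extreme successor at each step $j<N$, and any successor afterwards. The play stops, and its cost is at most $V^+(c)$.

We claim that for small $h$ it stops exactly at step $N$, and that its inputs tend to $u_k^*,\dots,u_N^*$ uniformly as $h\to0$. Take any sequence of such plays with $h\to0$. By~\eqref{eq:upper} their costs are at most $V_k+o(1)$, so their lengths are bounded. Along a subsequence the length is constant and the inputs converge. Since $G$ is lower semicontinuous, the limit word costs at most $V_k$ from $x_k^*$. Prefixed by $u_0^*,\dots,u_{k-1}^*$, it is optimal from $x_0$. Uniqueness now proves the claim.

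The stopping cost is at least the value of $G$ at the corner $\rho_*=\eta O\sigma_N/2$ of the last cell. Lemma~\ref{lem:round} and~\eqref{eq:taylor} therefore give
\begin{equation}
\label{eq:lower}
V^+(c)\ge\Lambda_k(c)+\tfrac a2d_k(u_k)+\eta\sum_i|p_{k+1}^{(i)}|\,s_i(c,u_k,\sigma_{k+1})-C(|z|^2+\eta^2).
\end{equation}
The sum is absent when $k=N$. Comparing with~\eqref{eq:upper}, every optimal move at $c$ satisfies
\begin{equation}
\label{eq:move}
d_k(u_k)+\eta\sum_i|p_{k+1}^{(i)}|\,s_i(c,u_k,\sigma_{k+1})\le C(e+|z|^2).
\end{equation}

\emph{Step 4: proof of (a) and (b).} Let $x_k$ and $u_k$ be the states and inputs of the closed loop, and put $z_k=c(x_k)-x_k^*$. Then $|z_0|\le C\sqrt e$. As long as $|z_k|\le A\sqrt e$, \eqref{eq:move} gives
\[
|z_{k+1}|\le C(|z_k|+|u_k-u_k^*|+\eta)\le C(|z_k|+\sqrt e).
\]
Since $C$ does not depend on $A$, we can fix $A$ so that $|z_k|\le A\sqrt e$ for all $k\le N$. This fixes $\vartheta$. By Lemma~\ref{lem:cover} and Markov's inequality, we can then fix $K$ so that the grid is good with probability at least $1-\varepsilon/4$. From now on $C$ may depend on these choices, and $e$ has order $h^\alpha$.

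By~\eqref{eq:move}, $\sum_kd_k(u_k)\le Ch^\alpha$. For small $h$ the closed loop, like the optimal trajectory, first meets $W$ during period $N$. So $J_\K(x_0)=J(x_0,\mathbf u)$, and Step 1 gives (a).

From~\eqref{eq:upper} and~\eqref{eq:lower},
\[
V^+(c_0)=V_\tau(x_0)+p_0\cdot z_0+\eta\beta_0+O(h^\alpha).
\]
In the lower game, play $\mathbf u^*$, choose the $(-\sigma_{j+1})$-extreme successors, and end at the corner $\rho_*=-\eta O\sigma_N/2$. Lemma~\ref{lem:round} and~\eqref{eq:taylor} give
\[
V^-(c_0)\le V_\tau(x_0)+p_0\cdot z_0-\eta\beta_0+O(h^2).
\]
The growth bound implies $|p_j|_1\le\kappa|p_{j+1}|_1$. Hence $(\kappa-1)|p_{j+1}|_1\ge|p_j|_1-|p_{j+1}|_1$, and summation gives $\beta_0\ge|p_0|_1/2$. The vector $O^Tz_0/\eta$ is uniform in $[-\frac12,\frac12]^n$. So for a small $t>0$ we have $|z_0|_\infty\le(\frac12-t)\eta$ with probability at least $1-\varepsilon/4$. On this event $\eta\beta_0\pm p_0\cdot z_0\ge t\eta|p_0|$. As $\alpha>1$, (b) follows.

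\emph{Step 5: proof of (c).} After decreasing $t$, we have $\min_i|p_1^{(i)}|\ge t$ with probability at least $1-\varepsilon/4$. Then~\eqref{eq:move} at $k=0$ gives $\eta s_i\le Ch^\alpha$ for all $i$. By~\eqref{eq:corner}, this means that
\begin{equation}
\label{eq:hit}
\dist\big(F(c_0,u_0)-c_0,\ \eta O(\Z^n-\tfrac{1+\kappa}2\sigma)\big)\le Ch^\alpha
\end{equation}
for some $\sigma\in\{-1,1\}^n$.

Suppose that $J_\K(x_0)-V_\tau(x_0)\le\lambda h^\alpha$, where $0<\lambda\le1$. Condition (2) gives $|u_0-u_0^*|\le C\sqrt\lambda\,h^{\alpha/2}$. It also shows that $u_0-u_0^*$ lies within $Ch^\alpha$ of the tangent space of $M_0$. Since $m_0=m$, the image of that tangent space under $\partial_uF(x_0,u_0^*)$ is $E_0$. Moreover $|c_0-x_0|\le Ch$, and $h^{1+\alpha/2}\le h^\alpha$. Hence $F(c_0,u_0)-F(c_0,u_0^*)$ lies within $Ch^\alpha$ of the ball of radius $C\sqrt\lambda\,h^{\alpha/2}$ in $E_0$.

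Combining this with~\eqref{eq:hit}, one of the $2^n$ sets $\eta O(\Z^n-\frac{1+\kappa}2\sigma)$ meets
\[
Y=F(c_0,u_0^*)-c_0+Y_0,
\]
where $Y_0$ is the $Ch^\alpha$-neighborhood of that ball. This event does not depend on $\K$. Since $\alpha(n-m/2)=n$,
\[
\vol(Y)\le C\big(\sqrt\lambda\,h^{\alpha/2}+h^\alpha\big)^mh^{\alpha(n-m)}=C\big(\sqrt\lambda+h^{\alpha/2}\big)^mh^n .
\]

Given $\eta$ and $O$, the vector $z_0=c_0-x_0$ is uniform on a cube of volume at least $h^n$ inside the ball of radius $\sqrt n\,h$. At the price of a constant factor in the probability, we may therefore take $z_0$ uniform in this ball and independent of $(\eta,O)$. Conditionally on $z_0$, the set $Y$ is fixed. The number $r=|F(x_0,u_0^*)-x_0|$ is positive, since otherwise deleting $u_0^*$ would give a cheaper word. For small $h$, Lemma~\ref{lem:count} applies with this $r$ and bounds the probability of the event by $C(\sqrt\lambda+h^{\alpha/2})^m$. This is at most $\varepsilon/4$ for small $\lambda$ and $h$, which proves (c).
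\end{proof}

The proof shows why the closed loop is better than the upper bound. The first-order error $\eta\beta_0$ is a charge for roundings that the plant never suffers, and it is the same, up to higher order, for all competitive inputs.

\subsection{Vanishing sampling period}

We now compare with the continuous-time optimum. Let $(x^*,u^*)$ be an optimal trajectory from $x_0\notin W$, defined on $[0,T]$. Assume that $u^*$ has bounded variation and that $x^*$ enters $W$ transversally at a smooth point. We take $u^*$ right-continuous on $[0,T)$ and left-continuous at $T$.

The maximum principle provides a costate $p$, and transversality of the entry makes it normal. Thus $\dot p=-\partial_xf(x^*,u^*)^Tp$, the vector $p(T)$ is a positive multiple of $\nabla w(x^*(T))$, and
\begin{equation}
\label{eq:pmp}
H(t,u):=\ell(u)+p(t)\cdot f(x^*(t),u)\ \ge\ 0=H(t,u^*(t))
\end{equation}
for all $u\in U$. By one-sided continuity this holds for every $t\in[0,T]$.

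\begin{definition}[Free directions]
\label{def:free}
The trajectory has \emph{$m$ free directions} if there is a constant $C_0$ such that for each $t\in[0,T]$ there is a map $\psi_t$ from the ball of radius $1/C_0$ in $\R^m$ into $U$ with these properties:
\begin{enumerate}
\item $\psi_t(0)=u^*(t)$, and the $C^2$ norm of $\psi_t$ is at most $C_0$;
\item the differential of $v\mapsto f(x^*(t),\psi_t(v))$ at $0$ has $m$ singular values, all at least $1/C_0$.
\end{enumerate}
\end{definition}

\begin{theorem}
\label{thm:small}
Let an optimal trajectory as above have $m\ge1$ free directions. Let the growth bound be tight, meaning that $\kappa=1+O(\tau)$. There is $C$ such that, for all sufficiently small $\tau$ and $\delta$, all $\mu\le\delta^\alpha$, all offsets and all symbolic controllers,
\begin{align}
V(x_0)\le J_\K(x_0)\le V^+(c(x_0))&\le V(x_0)+C\Delta,\label{eq:B1}\\
V^-(c(x_0))&\le V(x_0)-\delta\int_0^T|p|\,dt+C\Delta.\label{eq:B2}
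\end{align}
Here $\Delta$ depends on $\tau,\delta,O$, and for Haar distributed $O$,
\[
\E\Delta\le C(\tau^2+\delta^\alpha).
\]
If $m=n$, then $\Delta\le C(\tau^2+\delta^2)$ for every $O$. When $\ell\equiv1$, the upper estimates for $V^\pm$ also hold for the bounds $V^\pm_\circ$ of Remark~\ref{rem:integer}, with $\Delta+\tau$ in place of $\Delta$.
\end{theorem}

\begin{proof}
By~\eqref{eq:sandwich} it suffices to exhibit good strategies. We follow $x^*$ with aligned inputs until shortly before $T$, and finish with a constant input.

\emph{Step 1: the strategy.} Put $t_k=k\tau$. The derivatives of $F$ that involve $u$ are $O(\tau)$, and $\partial_uF=\tau\partial_uf+O(\tau^2)$. So Lemma~\ref{lem:align} applies to $\bar x=x^*(t_k)$ and $\psi_{t_k}$, with constants independent of $k$ and $\tau$. Let $E_k$ be the resulting subspace. Let $\bar\Omega$ be the average of $\Omega(E_k)$ over $0\le k\le T/\tau$, and set
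\[
\Delta=\tau^2+\delta^\alpha+\delta\bar\Omega,\qquad\omega_k=\Omega(E_k)+C_1\Delta/\delta,
\]
where we may assume $C_1\ge1$. The claims about $\Delta$ follow from Lemma~\ref{lem:cover} once $\vartheta$ is fixed. For every $O$ and $\vartheta$ we have
\begin{equation}
\label{eq:sizes}
\Delta\le\tau^2+2\delta,\qquad\tau,\delta\le\sqrt\Delta,\qquad\eta,\mu\le\Delta,\qquad\tau\sum_k\delta\omega_k\le C\Delta .
\end{equation}

At step $k$, from the cell $c_k$, play the input $u_k$ given by Lemma~\ref{lem:align} for $\omega_k$ and a sign vector of $p(t_{k+1})$. Let $v_k$ be the corresponding vector. On $[t_k,t_{k+1})$ put
\[
u(t)=u_k,\qquad z(t)=\xi(t-t_k,c_k,u_k)-x^*(t).
\]
At time $t_{k+1}$ the function $z$ jumps by $\rho_{k+1}=c_{k+1}-F(c_k,u_k)$, and $|\rho_{k+1}|\le C\eta$.

Consider any initial segment of a play on which the lemma has been applicable. By~\eqref{eq:sizes}, $\tau\sum_k|v_k|^2\le C\Delta$. The Cauchy--Schwarz inequality then gives
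\begin{equation}
\label{eq:L1}
\int|u-u^*|\,dt\le C\Big(\tau\sum_k|v_k|+\mu+\tau\,\mathrm{Var}(u^*)\Big)\le C\sqrt\Delta .
\end{equation}
The initial value of $z$ and its jumps have total size at most $C\delta$. By Gronwall's inequality,
\begin{equation}
\label{eq:tube}
|z(t)|\le A\sqrt\Delta
\end{equation}
up to and including the last jump, with $A$ independent of $\vartheta$. We use this $A$ in Lemma~\ref{lem:align}, which fixes $\vartheta$. Since $\Delta\le\delta\omega_k$, \eqref{eq:tube} makes the lemma applicable at the next step. By induction the strategy is defined whenever $t_{k+1}\le T$, for every choice of successors.

\emph{Step 2: its cost.} Between jumps, the costate equation and~\eqref{eq:pmp} give
\begin{equation}
\label{eq:energy}
\frac d{dt}(p\cdot z)+\ell(u)-\ell(u^*)=H(t,u)+O\big(|z|^2+|z||u-u^*|\big).
\end{equation}
The difference $H(t,u)-H(t,u')$ is $C|u-u'|$-Lipschitz in $t$. Using~\eqref{eq:pmp} at $t$ and at $t_k$, we get for $t\in[t_k,t_{k+1})$
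\begin{align*}
H(t,u_k)&=H(t,u_k)-H(t,u^*(t))\\
&\le H(t_k,u_k)-H(t_k,u^*(t))+C\tau|u_k-u^*(t)|\\
&\le C(|v_k|^2+\mu)+C\tau|u_k-u^*(t)|.
\end{align*}
The last line also uses that $v\mapsto H(t_k,\psi_{t_k}(v))$ attains its minimum, zero, at $v=0$. By~\eqref{eq:sizes}, \eqref{eq:L1} and~\eqref{eq:tube}, the integral of the right side of~\eqref{eq:energy} is at most $C\Delta$.

For the jumps, Lemma~\ref{lem:round} and tightness give
\[
\sum_kp(t_{k+1})\cdot\rho_{k+1}\le C\eta\sum_k(\tau+\omega_k)\le C\Delta .
\]
Also $|p(0)\cdot z(0)|\le C\eta$. Thus, whenever $t_N\le T$ and for every choice of successors,
\begin{equation}
\label{eq:run}
\tau\sum_{k<N}\ell(u_k)+p(t_N)\cdot z(t_N)\le\int_0^{t_N}\ell(u^*)\,dt+C\Delta .
\end{equation}
In the lower game we choose the successor $\hat c-\eta O\sigma$ of Lemma~\ref{lem:round} at every step. This lowers the right side of~\eqref{eq:run} by
\begin{equation}
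\label{eq:gain}
\eta\sum_{k<N}|p(t_{k+1})|_1\ge\delta\int_0^{t_N}|p|\,dt-C\eta .
\end{equation}

\emph{Step 3: entering the target.} Let $\bar u=u^*(T)$. Near $x^*(T)$, let $\Theta(x)$ be $\ell(\bar u)$ times the signed time at which the flow of $\bar u$ from $x$ meets $\{w=0\}$. By transversality $\Theta$ is smooth, and locally $W=\{\Theta\le0\}$. Both $\nabla\Theta(x^*(T))$ and $p(T)$ are normal to $\partial W$, and both have inner product $-\ell(\bar u)$ with $f(x^*(T),\bar u)$. So they are equal, and $\nabla\Theta(x^*(t))=p(t)+O(T-t)$. Together with~\eqref{eq:pmp}, this gives
\[
\Theta(x^*(t))=\int_t^T\ell(u^*)\,dt'+O\big((T-t)^2\big).
\]
Take $N=\lfloor(T-K\sqrt\Delta)/\tau\rfloor$, with $K$ a large constant. By~\eqref{eq:tube} and $\ell\ge\ell_0$, for small $\Delta$,
\begin{equation}
\label{eq:end}
0\le\Theta(c_N)\le\int_{t_N}^T\ell(u^*)\,dt+p(t_N)\cdot z(t_N)+C\Delta,\qquad\Theta(c_N)\le C\sqrt\Delta .
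\end{equation}

From step $N$ on, use an input $u'\in U_\mu$ within $\mu$ of $\bar u$. Along its flow $\dot\Theta=-\ell(u')+O(\mu)$, and $\tau\mu\le\eta$. If $\Theta(c)\le\tau\ell(u')-C_2\eta$ for a suitable constant $C_2$, the whole cell enters $W$ within the period. We then stop, at cost at most $\max\{\Theta(c),0\}+C\eta$. Otherwise we continue, and every successor satisfies
\[
\Theta(c')=\Theta(c)-\tau\ell(u')+O(\eta)\ge-C\eta .
\]
For small $\delta$ this phase lasts at most $1+C\Theta(c_N)/\tau$ steps, so it stays near $x^*(T)$. Consequently
\[
V^-(c_N)\le V^+(c_N)\le\Theta(c_N)+C(\delta\Theta(c_N)+\eta)\le\Theta(c_N)+C\Delta .
\]
Combining this with~\eqref{eq:run} and~\eqref{eq:end} proves~\eqref{eq:B1}. Using also~\eqref{eq:gain} and $\delta(T-t_N)\le C\Delta$ proves~\eqref{eq:B2}. For $V_\circ^\pm$, continue with $u'$ until the cell lies inside $W$. This takes a bounded number of further steps.
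\end{proof}

\subsection{Consequences in practice}

A bang-bang trajectory of a system with box constraints has no free directions. One can always be created by letting the controller choose how long it holds each input.

For a time-optimal problem, define the system with \emph{adjustable holds} by
\[
\dot x=b\,f(x,u),\qquad(u,b)\in U\times[\tfrac12,2],\qquad\ell(u,b)=b .
\]
Applying $(u,b)$ for one period amounts to holding $u$ for the time $b\tau$. The cost is still the elapsed time, and $V$ is unchanged.

\begin{lemma}
\label{lem:hold}
Consider a time-optimal trajectory whose input has bounded variation and which enters $W$ transversally at a smooth point. If it has $m\ge0$ free directions, then with $b\equiv1$ it has $m+1$ free directions in the system with adjustable holds.
\end{lemma}

\begin{proof}
Use the maps $(v,v')\mapsto(\psi_t(v),1+v')$. Let $B_t$ be the differential in Definition~\ref{def:free}. The new differential sends $(v,v')$ to $y=B_tv+v'f(x^*,u^*)$. By~\eqref{eq:pmp}, $p^TB_t=0$ and $p\cdot f(x^*,u^*)=-1$. Hence $|v'|\le|p||y|$, and then $|v|\le C|B_tv|\le C|y|$.
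\end{proof}

Substituting parameter values in Theorem~\ref{thm:small} gives the following.

\begin{corollary}
\label{cor:rates}
Under the hypotheses of Theorem~\ref{thm:small}, let $O$ be Haar distributed.
\begin{enumerate}
\item With $\tau=\sqrt\eta$ and $\eta$ small, the expected loss $J_\K-V$ is $O(\eta^{n/(2n-m)})$. The expected gap $V^+-V^-$ is at least $\sqrt\eta/C$.
\item With $\tau=\varepsilon^{1/2}$, $\delta=\varepsilon^{1/\alpha}$ and $\mu=\varepsilon$, the expected loss is $O(\varepsilon)$. The grid has $\varepsilon^{-(3n-m)/2}$ cells per unit volume.
\end{enumerate}
For $m=n$ both statements hold for every orientation, without expectations.
\end{corollary}

Thus each free direction lowers the number of cells in this estimate by a factor $\varepsilon^{-1/2}$. Rotating the grid is an orthogonal change of coordinates in $f$, made before the abstraction is built.

\section{Examples}
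\label{sec:examples}

In this section $\ell\equiv1$, before any adjustment of holds.

\subsection{Double integrators}

We first verify regularity for a class of linear systems. Let $\dot x=\mathsf Ax+\mathsf Bu$, let $U$ be the unit ball of $\R^q$ with $q\ge2$, and let $W$ be convex. Suppose that an optimal word $\mathbf u^*$ with $N\ge1$ satisfies condition (1) of Definition~\ref{def:regular}. Let $T$ be its entry time, $x^*$ its entry point, and $\nu$ the outer normal there. The state at time $T$ has the form
\[
x(T;\mathbf u)=e^{\mathsf AT}x_0+\sum_{k=0}^N\mathsf B_ku_k .
\]
Assume that $\mathsf B_k^T\nu\ne0$ for all $k$, and that $\mathsf B_k$ has rank $q$ for $k<N$. Then $x_0$ is regular, with $m_k=q-1$ for all $k<N$.

Indeed, $\mathbf u^*$ minimizes $\nu\cdot x(T;\mathbf u)$, since a small step toward a better word would put $x(T)$ in the interior of $W$. Hence $u_k^*=-\mathsf B_k^T\nu/|\mathsf B_k^T\nu|$ and
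\[
\nu\cdot(x(T;\mathbf u)-x^*)=\tfrac12\sum_k|\mathsf B_k^T\nu|\big(|u_k-u_k^*|^2+1-|u_k|^2\big).
\]
By convexity $W\subseteq\{x:\nu\cdot(x-x^*)\le0\}$. Speeds are bounded, so the entry time of a word $\mathbf u\in U^{N+1}$ exceeds $T$ by at least a constant times the displayed sum. This gives uniqueness and condition (2), with $M_k$ the unit sphere.

For a point mass in the plane with a Euclidean bound on its acceleration, $n=4$ and $m=1$. At such initial states the loss has exact order $\eta^{8/7}$ in probability.

For the scalar double integrator with $|u|\le1$, used in~\cite{MT}, optimal inputs switch at most once. Suppose that the entry is transversal at a smooth point, and use adjustable holds. Then $n=2$ and $m=1$. With $\tau=\sqrt\eta$ the expected loss is $O(\eta^{2/3})$, against an expected gap of order at least $\eta^{1/2}$.

\subsection{Unicycle and navigation}

Let $f(x,u)=f_0(x)+\mathsf B(x)u$, where $U$ is the unit ball of $\R^q$, $q\ge2$, and $\mathsf B(x)$ has rank $q$. Consider an optimal trajectory that enters transversally at a smooth point, and along which $\mathsf B^Tp\ne0$. Its input $u^*=-\mathsf B^Tp/|\mathsf B^Tp|$ is Lipschitz. Charts of the sphere give $q-1$ free directions, and adjustable holds give $q$.

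For a unicycle whose linear and angular velocities lie in an ellipse centered at the origin, $n=3$, $q=2$ and $f_0=0$. Here~\eqref{eq:pmp} gives $|\mathsf B^Tp|=1$. So $\alpha=6/5$ with fixed holds and $\alpha=3/2$ with adjustable holds.

For Zermelo's navigation problem $q=n$, and $\mathsf B^Tp\ne0$ is automatic. Adjustable holds give $m=n$. With $\tau=\sqrt\eta$, the guaranteed upper bound is then within $O(\eta)$ of the optimum for every orientation and offset of the grid.

\subsection{Single integrator}

The last example shows that the estimate for $V^+$ in Theorem~\ref{thm:small} cannot have a larger exponent when $m=n-1$. It also shows that the estimate can fail on a grid aligned with the problem.

\begin{proposition}
Let $\dot x=u$ with $|u|\le1$ in $\R^n$, and let $\kappa=1$. Let $W=\{x:p\cdot x\le0\}$ with $|p|=1$, and let $p\cdot x_0=1$. Thus $V(x_0)=1$ and $\alpha=2n/(n+1)$.
\begin{enumerate}
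\item For every $\varepsilon>0$ there is $\lambda>0$ such that, for small $\tau$ and $h/\tau$, a random grid of scale $h$ satisfies
\[
V^+(c(x_0))\ge1+\tfrac\lambda2(h/\tau)^\alpha-Ch
\]
with probability at least $1-\varepsilon$.
\item If $p$ is parallel to an axis of the grid and $\tau/\eta\in\Z+\frac12$, then $V^+(c(x_0))\ge1+\delta/4-C\eta$ for small $\tau$ and $\delta$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let the adversary always choose the extreme successor $\hat c$ for a sign vector of $p$. By Lemma~\ref{lem:round}, the time wasted in one step is
\[
\tau+p\cdot(\hat c-c)=\tau(1+p\cdot u)+\eta\sum_i|p^{(i)}|s_i\ge0 .
\]
Stopping at $c$ costs at least $p\cdot c$, and has finite cost only if $p\cdot c\le\tau$. So a play of finite cost has at least $1/(2\tau)$ steps. If every step wastes at least $\tau e$, it follows that $V^+(c(x_0))\ge1+e/2-C\eta$.

In case (2), the progress $-p\cdot(\hat c-c)$ is an integer multiple of $\eta$ not exceeding $\tau$. So every step wastes at least $\eta/2$.

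In case (1), choose $t>0$ such that $\min_i|p^{(i)}|\ge t$ with probability at least $1-\varepsilon/2$. Put $e=\lambda(h/\tau)^\alpha$. If some step wastes less than $\tau e$, the vector $\hat c-c\in\eta O\Z^n$ lies within $\tau e/t$ of the cap $\{\tau u:|u|\le1,\ 1+p\cdot u\le e\}$. This neighborhood of the cap has volume at most
\[
C\tau^ne^{(n+1)/2}=C\lambda^{(n+1)/2}h^n,
\]
with $C$ depending on $t$. By Lemma~\ref{lem:count} with $r=\tau$, it meets the lattice with probability at most $\varepsilon/2$ when $\lambda$ is small.
\end{proof}

\section{Discussion}
\label{sec:discussion}

On a generic grid with finely quantized inputs, a single free direction makes a symbolic controller more accurate, in order of magnitude, than the gap between its bounds. The two regimes differ in where the conservatism lies. For a fixed period and a regular state, both bounds have first-order errors that the closed loop does not share. For $\tau=\sqrt\eta$ and a tight growth bound, the upper bound itself is of higher order, and the leading part of the gap belongs to the lower bound.

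The numerical experiments of~\cite{MT} use box constraints, fixed holds, coarse inputs and grids aligned with the axes. Our theorems do not apply to those experiments as they stand, and we make no claim about the order of the loss when $m=0$. We have also not treated active state constraints or arrival at a corner of the target.

The most immediate open case is a vanishing period with a loose growth bound. There the bias in Lemma~\ref{lem:round} is of order $\eta$ at each of the $O(1/\tau)$ steps, and one would need a version of Theorem~\ref{thm:fixed} that is uniform in the horizon.

\begin{thebibliography}{99}

\bibitem{BL}
I.~B\'ar\'any and D.~G. Larman, The convex hull of the integer points in a large ball, \emph{Math. Ann.} 312 (1998).

\bibitem{BDW}
R.~Bornd\"orfer, F.~Danecker and M.~Weiser, Error bounds for discrete-continuous free flight trajectory optimization, \emph{J. Optim. Theory Appl.} 198 (2023).

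\bibitem{CQS}
P.~Cardaliaguet, M.~Quincampoix and P.~Saint-Pierre, Set-valued numerical analysis for optimal control and differential games, in \emph{Stochastic and Differential Games}, Birkh\"auser, 1999.

\bibitem{Girard}
A.~Girard, Controller synthesis for safety and reachability via approximate bisimulation, \emph{Automatica} 48 (2012).

\bibitem{GL}
I.~Gracia and M.~Lahijanian, On the optimality of uncertain MDP abstractions, arXiv:2604.13377 (2026).

\bibitem{GJ}
L.~Gr\"une and O.~Junge, Global optimal control of perturbed systems, \emph{J. Optim. Theory Appl.} 136 (2008).

\bibitem{KL}
R.~Kannan and L.~Lov\'asz, Covering minima and lattice-point-free convex bodies, \emph{Ann. of Math.} 128 (1988).

\bibitem{Khinchin}
A.~Ya. Khinchin, A quantitative formulation of Kronecker's theory of approximation, \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 12 (1948).

\bibitem{MT}
M.~Mazo Jr. and P.~Tabuada, Symbolic approximate time-optimal control, \emph{Systems Control Lett.} 60 (2011); arXiv:1004.0763.

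\bibitem{RR}
G.~Reissig and M.~Rungger, Symbolic optimal control, \emph{IEEE Trans. Automat. Control} 64 (2019); arXiv:1709.07333.

\bibitem{RWR}
G.~Reissig, A.~Weber and M.~Rungger, Feedback refinement relations for the synthesis of symbolic controllers, \emph{IEEE Trans. Automat. Control} 62 (2017).

\bibitem{Santos}
M.~S. Santos, Accuracy of numerical solutions using the Euler equation residuals, \emph{Econometrica} 68 (2000).

\bibitem{Veliov}
V.~Veliov, On the time-discretization of control systems, \emph{SIAM J. Control Optim.} 35 (1997).

\bibitem{ZPMT}
M.~Zamani, G.~Pola, M.~Mazo Jr. and P.~Tabuada, Symbolic models for nonlinear control systems without stability assumptions, \emph{IEEE Trans. Automat. Control} 57 (2012).

\end{thebibliography}

\end{document}
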